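# A short proof of convergence and iteration-complexity for the APG-based augmented Lagrangian method for an inverse damped gyroscopic eigenvalue problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Lu and Zhang solved the inverse damped gyroscopic eigenvalue problem (IDGEP) by an augmented Lagrangian method with an accelerated proximal gradient (APG) inner solver. We give a short proof of their convergence and complexity theorems, for the same algorithm with both of its inner stopping rules. As in their work, the eigenvalue matrix is nonsingular, the eigenvector matrix has full column rank, and the starting point is feasible. If the penalty parameter decreases to zero and both inner tolerances are of smaller order, the whole sequence converges to the solution. Under their geometric parameter schedule, $O(\log(\varepsilon^{-1}))$ outer iterations and $O(\varepsilon^{-1})$ APG steps give a point that is $\varepsilon$-feasible, $\varepsilon$-optimal and, in addition, within distance $\varepsilon$ of the solution. Both results follow from one scalar recursion. Our constants are explicit but differ from theirs; an example shows that their constant for the outer iterations cannot be kept.

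**Keywords** Inverse damped gyroscopic eigenvalue problem · Augmented Lagrangian method · Accelerated proximal gradient method · Iteration-complexity

**Mathematics Subject Classification** 65F18 · 65K05 · 90C22 · 90C25

## 1 Introduction

We use the following notation.

- $\mathscr S^n$, $\mathscr S^n_+$ and $\mathscr K^n$ consist of the real symmetric, positive semidefinite and skew-symmetric $n\times n$ matrices, respectively.
- The variable is $x=(M,C,K,G,N)$. It lies in the Euclidean space $\Omega_0:=\mathscr S^n\times\mathscr S^n\times\mathscr S^n\times\mathscr K^n\times\mathscr K^n$, which contains the closed convex cone $\Omega:=\mathscr S^n_+\times\mathscr S^n\times\mathscr S^n_+\times\mathscr K^n\times\mathscr K^n$.
- Matrices and tuples of matrices carry the trace inner product and the Frobenius norm $\|\cdot\|$. The spectral or operator norm is $\|\cdot\|_2$, and a superscript $*$ denotes the adjoint.
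- $\Pi_\Omega$ is the projection onto $\Omega$, and $\delta_{\mathscr S}$ is the indicator function of a set $\mathscr S$.

A damped gyroscopic system is described by the pencil $\lambda^2M+\lambda(C+G)+(K+N)$. Let measured eigendata be stored in $\Lambda\in\mathbb R^{k\times k}$ and $X\in\mathbb R^{n\times k}$, and let $a=(M_0,C_0,K_0,G_0,N_0)\in\Omega_0$ be an estimate of the coefficients. The *inverse damped gyroscopic eigenvalue problem* asks for the point of $\Omega$ nearest to $a$ that satisfies
$$MX\Lambda^2+(C+G)X\Lambda+(K+N)X=0.$$
As in [1], we assume throughout:

*$X$ has rank $k$ and $\Lambda$ is nonsingular.*

Write $X=QJR$, where $Q$ is orthogonal, $J:=[I_k\ \ 0]^T\in\mathbb R^{n\times k}$ and $R$ is nonsingular. Put $S:=R\Lambda R^{-1}$. After each component $W$ of $x$ and of $a$ is replaced by $Q^TWQ$, the problem becomes
$$
(\mathscr P)\qquad \min\ \Phi(x):=\tfrac12\|x-a\|^2\quad\text{s.t.}\quad \mathscr Hx=0,\quad x\in\Omega,
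$$
where
$$\mathscr Hx:=MJS^2+(C+G)JS+(K+N)J\in\mathbb R^{n\times k}.$$
The upper and lower blocks of $\mathscr Hx$ are the matrices $\mathscr H_1(x)$ and $\mathscr H_2(x)^T$ of [1]. The feasible set is closed and convex and contains $0$. Hence $(\mathscr P)$ has a unique solution $x_*$, the projection of $a$ onto that set. A point $x\in\Omega$ is *$\varepsilon$-feasible* if $\|\mathscr Hx\|\le\varepsilon$, and *$\varepsilon$-optimal* if $|\Phi(x)-\Phi(x_*)|\le\varepsilon$.

Xiao, Gu and Zhang [2] treated the dual of $(\mathscr P)$ by a smoothing Newton method. Lu and Zhang [1] introduced the augmented Lagrangian algorithm ALA, recalled in Sect. 3. Their analysis has the same plan as that of Aybat and Iyengar [3] for composite norm minimization. It bounds the multipliers and then the iterates, identifies the cluster points under each stopping rule, and estimates infeasibility and suboptimality separately. We know of no other proof for ALA.

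General complexity results for inexact augmented Lagrangian methods appear in [4–8]. They concern other tolerances or inner solvers, some of which give better orders for strongly convex objectives. The usual telescoping estimate for the multipliers, such as [6, Theorem 3], does not bound the multipliers of ALA: its error terms are constant under the schedule of [1], and so are not summable.

Let $\rho_\nu$ be the penalty parameter of ALA and $\varepsilon^\nu,\tau^\nu$ its inner tolerances. For a feasible starting point we prove the following.

(a) If $\rho_\nu\searrow0$, $\varepsilon^\nu/\rho_\nu\to0$ and $\tau^\nu/\rho_\nu\to0$, then the iterates $x^\nu$ converge to $x_*$. This contains [1, Theorem 4.1 and Corollary 4.3].

(b) Under the geometric schedule of [1, Theorem 4.2], $\|x^\nu-x_*\|=O(\rho_\nu)$. An $\varepsilon$-feasible and $\varepsilon$-optimal point is reached in $O(\log(\varepsilon^{-1}))$ outer iterations and $O(\varepsilon^{-1})$ APG steps in total.

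The proof follows a single primal-dual error $E_\nu$ and shows that
$$E_\nu\le q_\nu E_{\nu-1}+2\tau^\nu/\rho_\nu,\qquad q_\nu\to0.$$
Two observations give this recursion. First, the matrix $C+G$ is unconstrained, so an exact outer step can be compared directly with $x_*$. Second, APG starts from the previous iterate, so the error left after its prescribed number of steps is a small *multiple of the previous error*. In [1] that error is bounded only by the absolute tolerance $\varepsilon^\nu$. The relative bound gives the distance estimate in (b), from which feasibility and optimality follow at once.

The ingredients have well-known antecedents. Comparing an inexact multiplier step with the exact one goes back to Rockafellar [9]. Lemma 3.2 is a global, conic analogue of an estimate of Bertsekas [10] for smooth problems. Surjectivity of the constraint map is used to bound multipliers in [3], and the blocks $C,G$ serve that purpose in [1]. The two cases of Lemma 3.3 adapt the restart argument for accelerated methods [11] and the projection-residual error bound [12]. Our contribution is to combine them into one recursion that replaces the analysis in [1, Sect. 4]. No lemma of [1] is assumed.

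Section 2 contains two preliminary facts. Section 3 states the algorithm and examines one outer iteration, and Sect. 4 proves (a) and (b). Section 5 closes with some remarks.

## 2 Technical results

Let $P$ be a proper closed convex function on a Euclidean space. Let $F$ be convex on the whole space, with an $L_F$-Lipschitz gradient. The APG method for minimizing $\Upsilon:=P+F$ is as follows.

**Algorithm 1** (APG)

Given $z^0$, set $y^1:=z^0$ and $t_1:=1$. For $s=1,2,\dots$, compute
$$
\begin{aligned}
z^s&:=\operatorname*{argmin}_z\Big\{P(z)+\langle\nabla F(y^s),z\rangle+\tfrac{L_F}2\|z-y^s\|^2\Big\},\\
t_{s+1}&:=\tfrac12\Big(1+\sqrt{1+4t_s^2}\Big),\qquad y^{s+1}:=z^s+\frac{t_s-1}{t_{s+1}}(z^s-z^{s-1}).
\end{aligned}
$$

Each value of $s$ counts as one *APG step*. These are the steps counted as "APG calls" in [1]. We need the standard rate of Beck and Teboulle [13, Theorem 4.4], whose proof is recalled in Appendix 1 for completeness.

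**Lemma 2.1** *If $\bar x$ minimizes $\Upsilon$, then for every $z^0$ and every $s\ge1$,*
$$\Upsilon(z^s)-\Upsilon(\bar x)\le\frac{2L_F\|z^0-\bar x\|^2}{(s+1)^2}.$$

The next lemma is the only place where the matrix structure of the IDGEP is needed. It gives a right inverse of $\mathscr H$ and an explicit Lagrange multiplier.

**Lemma 2.2** *Let $b:=\|S^{-1}\|_2$. There is a linear map $\mathscr B:\mathbb R^{n\times k}\to\Omega_0$ such that, for all $Y$,*
$$\mathscr H\mathscr BY=Y,\qquad \|\mathscr BY\|\le b\|Y\|,\qquad \Omega+\mathscr BY=\Omega. \tag{2.1}$$
*Moreover, $\Gamma_*:=\mathscr B^*(x_*-a)$ satisfies*
$$\langle x_*-a-\mathscr H^*\Gamma_*,\,z-x_*\rangle\ge0\qquad\text{for all }z\in\Omega. \tag{2.2}$$

*Proof* Put $Z:=YS^{-1}J^T$ and
$$\mathscr BY:=\big(0,\tfrac12(Z+Z^T),0,\tfrac12(Z-Z^T),0\big).$$
Then $\mathscr H\mathscr BY=ZJS=Y$ and $\|\mathscr BY\|=\|Z\|\le b\|Y\|$. Adding $\mathscr BY$ changes only $C$ and $G$, so it preserves $\Omega$.

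For $z\in\Omega$, the point $z-\mathscr B\mathscr Hz$ is therefore feasible. Since $x_*$ is the projection of $a$ onto the feasible set,
$$0\le\langle x_*-a,\,z-\mathscr B\mathscr Hz-x_*\rangle=\langle x_*-a,z-x_*\rangle-\langle\Gamma_*,\mathscr Hz\rangle .$$
This is (2.2), because $\mathscr Hx_*=0$. □

## 3 The augmented Lagrangian method for the IDGEP

Fix a feasible point $x^0$, for instance $x^0=0$, and put $d:=\|x^0-a\|^2$. Fix parameters $\rho_1\ge\rho_2\ge\dots>0$, $\varepsilon^\nu>0$ and $\tau^\nu\ge0$. Given a multiplier $\Gamma^\nu\in\mathbb R^{n\times k}$, the $\nu$-th subproblem is
$$
(\mathscr P^\nu)\qquad\min_{x\in\Omega}\ \Upsilon^\nu(x):=\rho_\nu\Phi(x)+F^\nu(x),\qquad F^\nu(x):=\tfrac12\|\mathscr Hx-\rho_\nu\Gamma^\nu\|^2 .
$$
Let $L_F$ be a Lipschitz constant of $\nabla F^\nu$, that is, $L_F\ge\|\mathscr H\|_2^2$. Let $\mathscr S_\nu$ be the set of $x\in\Omega$ for which each of the five components of $x-a$ has norm at most
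$$\eta^\nu:=\sqrt{2\Upsilon^\nu(x^0)/\rho_\nu}.$$
The stopping rules use the quantities
$$
\xi^\nu:=d+\|x^{\nu-1}-a\|^2+\rho_\nu\|\Gamma^\nu\|^2,\qquad
g^\nu(x):=\ell_\nu\Big(x-\Pi_\Omega\big(x-\nabla\Upsilon^\nu(x)/\ell_\nu\big)\Big),
$$
where $\ell_\nu:=\rho_\nu+L_F$.

**Algorithm 2** (ALA, from [1])

Set $\Gamma^1:=0$. For $\nu=1,2,\dots$:

1. Run Algorithm 1 with $P=\rho_\nu\Phi+\delta_{\mathscr S_\nu}$, $F=F^\nu$ and $z^0=x^{\nu-1}$. Stop at the first $s\ge1$ for which one of the following holds:
   - ITER-stop: $s\ge\sqrt{2L_F\xi^\nu/\varepsilon^\nu}$;
   - GARD-stop: $\|g^\nu(z^s)\|\le\tau^\nu$.
2. Set $x^\nu:=z^s$ and $\Gamma^{\nu+1}:=\Gamma^\nu-\mathscr Hx^\nu/\rho_\nu$.

*Remark 3.1* This is Algorithm 2 of [1] in compact notation, with the outer termination test switched off. Since $\Omega$ is a product of cones, the components of $g^\nu$ agree up to sign with the five residuals $TM,\dots,TN$ used there. The starting point is written there as an element of $\Omega_0\cap\ker\mathscr H$, but both the APG subroutine and Lemma 3.2 of [1] require $x^0\in\Omega$. Without this, $\mathscr S_1$ can be empty.

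If $d=0$, induction gives $\Gamma^\nu=0$, $\mathscr S_\nu=\{a\}$ and $x^\nu=a=x_*$ for all $\nu$, so there is nothing to prove. From now on $d>0$.

We measure primal-dual pairs in the norm
$$\|(x,\Gamma)\|_{(\nu)}:=\big(\|x\|^2+\rho_\nu\|\Gamma\|^2\big)^{1/2},\qquad \nu\ge0,\quad\rho_0:=\rho_1,$$
and write $u^\nu:=(x^\nu,\Gamma^{\nu+1})$ and $u_*:=(x_*,\Gamma_*)$. In the rest of this section, $\nu\ge1$ is fixed and $\rho:=\rho_\nu$.

### 3.1 The exact solution of the subproblem $(\mathscr P^\nu)$

Let $\bar x$ be the unique solution of $(\mathscr P^\nu)$, and put $\bar\Gamma:=\Gamma^\nu-\mathscr H\bar x/\rho$ and $\bar u:=(\bar x,\bar\Gamma)$. The optimality condition for $\bar x$ is
$$\langle\nabla\Upsilon^\nu(\bar x),z-\bar x\rangle=\rho\,\langle\bar x-a-\mathscr H^*\bar\Gamma,\,z-\bar x\rangle\ge0\qquad\text{for all }z\in\Omega. \tag{3.1}$$
Since $\rho\Phi(\bar x)\le\Upsilon^\nu(\bar x)\le\Upsilon^\nu(x^0)$, we have $\|\bar x-a\|\le\eta^\nu$. Thus $\bar x\in\mathscr S_\nu$, and $\bar x$ also minimizes the function passed to Algorithm 1.

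The following lemma compares the exact step with the solution of $(\mathscr P)$.

**Lemma 3.2** *We have $\|\bar u-u_*\|_{(\nu)}\le b\rho\,\|\Gamma^\nu-\Gamma_*\|$.*

*Proof* Put $w:=\rho\mathscr B(\Gamma^\nu-\Gamma_*)$ and $h:=\bar x-x_*-w$. Then $\mathscr Hh=-\rho(\bar\Gamma-\Gamma_*)$. By (2.1), both $x_*+w$ and $\bar x-w$ lie in $\Omega$. Take $z=x_*+w$ in (3.1) and divide by $\rho$. Take $z=\bar x-w$ in (2.2). Adding the two inequalities gives
$$0\ge\langle\bar x-x_*-\mathscr H^*(\bar\Gamma-\Gamma_*),\,h\rangle=\|\bar u-u_*\|_{(\nu)}^2-\langle\bar x-x_*,w\rangle .$$
By the Cauchy–Schwarz inequality, $\|\bar u-u_*\|_{(\nu)}\le\|w\|\le b\rho\|\Gamma^\nu-\Gamma_*\|$. □

### 3.2 The two stopping rules

We now compare the computed step with the exact one. Put
$$\theta_\nu:=\sqrt{\frac{2\varepsilon^\nu}{d\rho_\nu}}.$$

**Lemma 3.3** *Whichever rule stops the inner loop,*
$$\|u^\nu-\bar u\|_{(\nu)}\le\theta_\nu\|x^{\nu-1}-\bar x\|+2\tau^\nu/\rho .$$

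*Proof* Put $e:=x^\nu-\bar x$ and $\Delta:=\|u^\nu-\bar u\|_{(\nu)}$. The quadratic function $\Upsilon^\nu$ has Hessian $\mathscr A:=\rho I+\mathscr H^*\mathscr H$. Since $\Gamma^{\nu+1}-\bar\Gamma=-\mathscr He/\rho$, we have
$$\rho\Delta^2=\langle\mathscr Ae,e\rangle .$$

(A) Suppose that ITER-stop holds. Taylor's formula and (3.1) give the first inequality below, and Lemma 2.1 gives the second. The third follows from ITER-stop and $\xi^\nu\ge d$:
$$\frac\rho2\Delta^2\le\Upsilon^\nu(x^\nu)-\Upsilon^\nu(\bar x)\le\frac{2L_F}{(s+1)^2}\|x^{\nu-1}-\bar x\|^2\le\frac{\varepsilon^\nu}{d}\|x^{\nu-1}-\bar x\|^2 .$$
Hence $\Delta\le\theta_\nu\|x^{\nu-1}-\bar x\|$.

(B) Suppose that GARD-stop holds, and put $g:=g^\nu(x^\nu)$. The point $p:=x^\nu-g/\ell_\nu$ is the projection of $x^\nu-\nabla\Upsilon^\nu(x^\nu)/\ell_\nu$ onto $\Omega$, so
$$\langle\nabla\Upsilon^\nu(x^\nu)-g,\,\bar x-p\rangle\ge0.$$
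Adding (3.1) with $z=p$ gives $\langle g-\mathscr Ae,\,e-g/\ell_\nu\rangle\ge0$. Since $\|\mathscr A\|_2\le\ell_\nu$,
$$\rho\Delta^2\le\langle g,e\rangle+\langle\mathscr Ae,g\rangle/\ell_\nu\le2\|g\|\,\|e\|\le2\tau^\nu\Delta .$$
Hence $\Delta\le2\tau^\nu/\rho$. □

## 4 Convergence and iteration-complexity

Define
$$E_\nu:=\|u^\nu-u_*\|_{(\nu)},\qquad q_\nu:=b\sqrt{\rho_\nu}+\theta_\nu\big(1+b\sqrt{\rho_\nu}\big).$$
Since $\rho_\nu\le\rho_{\nu-1}$, Lemma 3.2 gives $\|\bar u-u_*\|_{(\nu)}\le b\sqrt{\rho_\nu}\,E_{\nu-1}$. It follows that $\|x^{\nu-1}-\bar x\|\le(1+b\sqrt{\rho_\nu})E_{\nu-1}$. Lemma 3.3 and the triangle inequality now yield
$$\boxed{\,E_\nu\le q_\nu E_{\nu-1}+2\tau^\nu/\rho_\nu\qquad(\nu\ge1).\,} \tag{4.1}$$
Both theorems are consequences of (4.1).

**Theorem 4.1** *Suppose that $\rho_\nu\searrow0$, $\varepsilon^\nu/\rho_\nu\to0$ and $\tau^\nu/\rho_\nu\to0$. Then the whole sequence $\{x^\nu\}$ generated by Algorithm 2 converges to $x_*$.*

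*Proof* We have $q_\nu\to0$, so (4.1) gives $E_\nu\le\frac12E_{\nu-1}+o(1)$ for large $\nu$. Hence $\{E_\nu\}$ is bounded and $\limsup E_\nu\le\frac12\limsup E_\nu$. Therefore $\|x^\nu-x_*\|\le E_\nu\to0$. □

The conditions in [1] are $\rho_\nu\searrow0$, $\varepsilon^\nu=O(\rho_\nu^2)$ and $\tau^\nu/\rho_\nu\searrow0$, which imply those of Theorem 4.1.

For the complexity bound we take the schedule of [1, Theorem 4.2]:
$$\rho_{\nu+1}=\sigma\rho_\nu,\qquad\varepsilon^{\nu+1}=\sigma^2\varepsilon^\nu,\qquad\tau^\nu=\kappa\varepsilon^\nu,\qquad\sigma\in(0,1),\quad\kappa\ge0. \tag{4.2}$$
Then $\varepsilon^\nu=\zeta\rho_\nu^2$ with $\zeta:=\varepsilon^1/\rho_1^2$. Consequently $q_\nu=O(\sigma^{\nu/2})$ is summable, and the following constants are finite:
$$
\begin{aligned}
r&:=\sqrt{d(1+b^2\rho_1)},& D&:=\max\{r/\rho_1,\,2\kappa\zeta\}\prod_{j\ge1}(1+q_j/\sigma),\\
\bar\xi&:=d+(D\rho_1+r)^2,& c&:=D\rho_1\max\big\{1,\sqrt{L_F},\sqrt d+D\rho_1/2\big\}.
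\end{aligned}
$$
They depend only on $b$, $d$, $L_F$ and the parameters of the algorithm.

**Theorem 4.2** *Let Algorithm 2 use the parameters (4.2). Given $\varepsilon>0$, put*
$$c_\varepsilon:=\max\{1,c/\varepsilon\},\qquad\nu_\varepsilon:=\big\lceil\log_{1/\sigma}c_\varepsilon\big\rceil+1=O(\log(\varepsilon^{-1})).$$
*For every $\nu\ge\nu_\varepsilon$, the point $x^\nu\in\Omega$ is $\varepsilon$-feasible and $\varepsilon$-optimal, and $\|x^\nu-x_*\|\le\varepsilon$. The first $\nu_\varepsilon$ outer iterations use at most*
$$\nu_\varepsilon+\sqrt{\frac{2L_F\bar\xi}{\varepsilon^1}}\;\frac{c_\varepsilon}{\sigma(1-\sigma)}=O(\varepsilon^{-1})$$
*APG steps in total.*

*Proof* Since $x^0$ is feasible and $x_*$ is the projection of $a$ onto the feasible set, both $\|x_*-a\|$ and $\|x^0-x_*\|$ are at most $\sqrt d$. Thus $\|\Gamma_*\|\le b\sqrt d$, so $E_0\le r$ and $\|u_*-(a,0)\|_{(\nu)}\le r$ for all $\nu$.

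Dividing (4.1) by $\rho_\nu$ gives
$$\frac{E_\nu}{\rho_\nu}\le\frac{q_\nu}\sigma\,\frac{E_{\nu-1}}{\rho_{\nu-1}}+2\kappa\zeta .$$
By induction, $E_\nu/\rho_\nu\le\max\{r/\rho_1,2\kappa\zeta\}\prod_{j\le\nu}(1+q_j/\sigma)$. Hence
$$\|x^\nu-x_*\|\le E_\nu\le D\rho_\nu\qquad(\nu\ge0). \tag{4.3}$$
It follows that
$$
\begin{aligned}
\|\mathscr Hx^\nu\|&=\|\mathscr H(x^\nu-x_*)\|\le\sqrt{L_F}\,D\rho_\nu,\\
|\Phi(x^\nu)-\Phi(x_*)|&=\big|\langle x_*-a,x^\nu-x_*\rangle+\tfrac12\|x^\nu-x_*\|^2\big|\le\big(\sqrt d+D\rho_1/2\big)D\rho_\nu .
\end{aligned}
$$
All three errors are therefore at most $c\sigma^{\nu-1}$, which is at most $\varepsilon$ for $\nu\ge\nu_\varepsilon$.

It remains to count the APG steps. By (4.3),
$$\xi^\nu\le d+\|u^{\nu-1}-(a,0)\|_{(\nu-1)}^2\le d+(E_{\nu-1}+r)^2\le\bar\xi .$$
So ITER-stop ends the $\nu$-th inner loop after at most $1+\sqrt{2L_F\bar\xi/\varepsilon^1}\,\sigma^{1-\nu}$ steps. The stated total follows from
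$$\sum_{\nu=1}^{\nu_\varepsilon}\sigma^{1-\nu}\le\frac{\sigma^{1-\nu_\varepsilon}}{1-\sigma}\le\frac{c_\varepsilon}{\sigma(1-\sigma)}.\qquad\square$$

*Remark 4.3* Theorem 4.2 has the hypotheses and the orders of [1, Theorem 4.2], and it adds the distance bound and a two-sided objective bound. It does not reproduce the constants printed there. This is unavoidable, since the printed bound on the number of outer iterations fails in the example of Appendix 2.

## 5 Concluding remarks

The convergence and the iteration-complexity of ALA both follow from the recursion (4.1). The argument needs no preliminary bound on the multipliers or the iterates, and no analysis of cluster points. It applies to the projection onto $\Omega\cap\ker\mathscr H$ for any closed convex cone $\Omega$ and linear map $\mathscr H$ that admit a map $\mathscr B$ as in (2.1). The sets $\mathscr S_\nu$ may be any closed convex subsets of $\Omega$ that contain the solutions of the subproblems.

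The recursion also shows that the only additive error comes from GARD-stop. If $\kappa=0$ in (4.2), then $E_\nu\le rq_1\cdots q_\nu$ with $q_j=O(\sigma^{j/2})$. In that case $O(\sqrt{\log(\varepsilon^{-1})})$ outer iterations suffice.

## Appendix 1

We recall the argument of [13] for Lemma 2.1. The function
$$z\mapsto P(z)+F(y^s)+\langle\nabla F(y^s),z-y^s\rangle+\tfrac{L_F}2\|z-y^s\|^2$$
is $L_F$-strongly convex and is minimized at $z^s$. It lies between $\Upsilon(z)$ and $\Upsilon(z)+\frac{L_F}2\|z-y^s\|^2$. Hence, for all $z$,
$$\Upsilon(z^s)+\tfrac{L_F}2\|z-z^s\|^2\le\Upsilon(z)+\tfrac{L_F}2\|z-y^s\|^2. \tag{A.1}$$
Put $v^s:=t_sz^s-(t_s-1)z^{s-1}$ and
$$V_s:=t_s^2\big(\Upsilon(z^s)-\Upsilon(\bar x)\big)+\tfrac{L_F}2\|v^s-\bar x\|^2.$$
For $s=1$, taking $z=\bar x$ in (A.1) gives $V_1\le\frac{L_F}2\|z^0-\bar x\|^2$. For $s\ge2$, take $z=(1-1/t_s)z^{s-1}+\bar x/t_s$, so that $t_s(z-z^s)=\bar x-v^s$ and $t_s(z-y^s)=\bar x-v^{s-1}$. Multiply (A.1) by $t_s^2$, and use the convexity of $\Upsilon$ and the identity $t_s^2-t_s=t_{s-1}^2$. This gives $V_s\le V_{s-1}$. Since $t_s\ge(s+1)/2$, the lemma follows.

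## Appendix 2

This example supports Remark 4.3 and is not used in the proofs. Take $n=k=1$, $X=1$ and $\Lambda=1/10$. Then $G=N=0$, $x=(M,C,K)$ and $\mathscr Hx=M/100+C/10+K$. Choose
$$a=(0,1,0),\quad x^0=(0,-1,1/10),\quad\rho_1=10^{-4},\quad\sigma=\tfrac12,\quad\kappa=1,\quad\varepsilon=3\rho_1,$$
and let $\varepsilon^1\to0$. Here $x_*=0$, $d=4.01$, and $x^0$ is not $\varepsilon$-optimal.

In the notation of [1], the printed bound on the number of outer iterations is $\lceil\log_2(m/\varepsilon)\rceil+1$, where
$$m=\max\Big\{\tfrac12B_\eta^2\rho_1+\sqrt{\zeta\varepsilon^1}\max\{1,2B_\eta+B_o+10B_a\},\ \sqrt2B_\eta\rho_1\Big\}.$$
Formula (4.13) of [1], with $\nu_0=1$, gives $B_\eta^2\to d/0.98$. The numbers $B_a$ and $B_o$ are bounds on the iterates and on linear images of the multipliers. By (4.3) they can be chosen independently of $\varepsilon^1\le1$. Hence $m/\rho_1\to\sqrt{2d/0.98}=2.86\ldots$, and the printed bound equals $1$ for small $\varepsilon^1$.

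However, by Lemma 3.3, $x^1$ tends to the solution $(0,1/101,0)$ of $(\mathscr P^1)$. Thus $\|\mathscr Hx^1\|\to1/1010>\varepsilon$, and one outer iteration is not enough.
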